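# The LARAC Algorithm for the Constrained Shortest Path Problem: A Tight Linear Bound on the Number of Iterations with Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LARAC algorithm solves the Lagrangian relaxation of the constrained shortest path (CSP) problem with one shortest path computation per iteration. We ask which parameter of a network governs the worst-case number of iterations. For a connected directed network with $n$ nodes, $m$ links and nonnegative costs and delays, we prove that there are at most $5(m-n+1)$ iterations, however ties are broken. This improves the earlier bound of $O(m\log^2 m)$. Conversely, every acyclic network whose nodes and links all lie on $s$-$t$ paths has positive integer weights, of polynomial bit length, that force $m-n+1$ iterations. The upper bound is a case of a theorem on polytopes. If a polytope has dimension $D$, and the nonzero slacks of the solutions in each defining inequality differ by a factor of at most $\kappa$, then LARAC makes at most $(5+2\log_2\kappa)D$ iterations. We also obtain a linear bound for bases of matroids. For arbitrary families of subsets of an $m$-element set, the worst case is $\Theta(m\log m)$.

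**Keywords:** Constrained shortest path problem, Lagrangian relaxation, strongly polynomial algorithm, two-level polytope, matroid.

## I. Introduction

Many routing and design problems ask for a cheapest solution within a budget on a second additive quantity. The basic example is the constrained shortest path (CSP) problem, in which a cheapest $s$-$t$ path of delay at most $T$ is sought. The problem is NP-hard. Approximation schemes were given by Hassin [8] and by Lorenz and Raz [13], and Ashvinkumar [1] has recently obtained a near-linear time scheme that approximates both cost and delay.

A widely used alternative is to solve the Lagrangian relaxation by the method of Handler and Zang [7]. This method is also known as the hull approach [16] and as LARAC [10]. Blokh and Gutin [2] formulated it for arbitrary set families, under the name of the Minimum Cost Restricted Time (MCRT) problem. Xiao, Thulasiraman, Xue and Jüttner [19] showed that the structural facts behind LARAC use no property of shortest paths. To obtain a better running time bound for the CSP relaxation, they introduced a separate algorithm, PSCSP, which uses parametric search [14] and takes $O((m+n\log n)^2)$ time.

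These two results suggest a question. *Fix the network, or the family of solutions, and let an adversary choose the weights. What determines the number of iterations of LARAC, and is this number also indifferent to whether the solutions are paths?* We show that for acyclic networks it is determined, within a factor of five, by the dimension of the path polytope. For general families it can be larger by a logarithmic factor. It also follows that LARAC itself meets the time bound of PSCSP on every network with nonnegative weights. We do not claim that LARAC is the fastest method for the relaxation, since parametric search can be accelerated by simulating parallel algorithms [15].

As to earlier bounds, Mehlhorn and Ziegelmann [16] showed that a certain triangle loses three quarters of its area in each iteration. For integer weights this gives a bound logarithmic in $n$ and the weights. Jüttner [9] proved weight-independent bounds of $O(m^2\log m)$ iterations for the MCRT problem and $O(m\log^2 m)$ for the CSP problem. To our knowledge these are the best published bounds for LARAC.

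When its feasible solution never changes, LARAC reduces to Newton's method for fractional optimization. For that method, Radzik [17] proved strong polynomiality, and a linear bound for maximum mean-weight cuts. Wang, Yang and Zhang [18] proved $O(m^2\log m)$ in general, and Dadush, Koh, Natura and Végh [4] obtained $O(m\log m)$ by adding a look-ahead step.

We take two ideas from this literature: the shrinking area, and charging iterations to variables that are never used again. Our parameter $\kappa$ resembles the one used by Kitahara and Mizuno [11] for the simplex method. The new ingredient is an amortized comparison between the shrinking triangle and the face spanned by the solutions still to be visited. It avoids paying a logarithmic factor for each eliminated variable.

Section II fixes the notation. Section III studies a run of LARAC and proves a counting theorem. Section IV derives the linear bound for polytopes of bounded slack ratio and for the CSP problem. Section V treats matroids and the general MCRT problem. Section VI gives the lower bounds, and Section VII is a summary.

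## II. The CSP Problem and the General Form of the LARAC Algorithm

**General problem:** We are given a finite set $X\subset\mathbb R^m$ of solutions, linear functions $c$ (cost) and $d$ (delay), and a number $T$. A solution $x$ is feasible if $d(x)\le T$. Put $c_\lambda=c+\lambda d$. The Lagrangian dual is to maximize $\min_{x\in X}c_\lambda(x)-\lambda T$ over $\lambda\ge0$. We write $P=\operatorname{conv}X$ and $D=\dim P$.

**MCRT and CSP problems:** In the MCRT problem, $X\subseteq\{0,1\}^m$ and the weights are nonnegative. In the CSP problem, the solutions are the incidence vectors of the $s$-$t$ paths of a directed network. A network is called connected if its underlying undirected graph is connected.

The algorithm is shown in Fig. 1. The call $\mathrm{MIN}(w)$ returns an arbitrary minimizer of $w$ over $X$. An *iteration* is one pass through the loop, including the pass that stops.

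```
Procedure LARAC(X, c, d, T)
  p := MIN(c);  if d(p) ≤ T then return p
  q := MIN(d);  if d(q) > T then return "infeasible"
  loop
    λ := (c(q) − c(p)) / (d(p) − d(q))
    r := MIN(c + λd)
    if c_λ(r) = c_λ(p) then return q
    if d(r) ≤ T then q := r else p := r
```

Fig. 1. The LARAC algorithm [7], [10]

A run is unchanged if a constant is added to the cost of every solution, or to $T$ and the delay of every solution. All logarithms below are to base 2.

## III. A Geometric Study of a Run of LARAC

Fix $N\ge1$ such that the first $N$ iterations do not stop. We shall bound $N+1$. Runs with at most one iteration satisfy all our upper bounds trivially, since entering the loop requires $D\ge1$.

Let $p_i,q_i,r_i,\lambda_i$ be the values in iteration $i\le N$. Let $x_i$ be the one of $p_i,q_i$ that is discarded, and $x_i'$ the one that is kept. Put

$$R_i=\{p_i,q_i,r_i\},\qquad X_i=R_i\cup\dots\cup R_N .$$

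For $i<N$ we have $X_i=X_{i+1}\cup\{x_i\}$.

Let $\pi(x)=(d(x),c(x))$. A *form* is a linear function on this plane, and we write $w(x)$ for $w(\pi(x))$. Let $u_i$ and $v_i$ be the forms for which MIN returned $p_i$ and $q_i$.

**Claim 1:** The forms $u_i,v_i$ are linearly independent, and can be scaled by positive factors so that $u_i(q_i-p_i)=v_i(p_i-q_i)=1$. Then $c_{\lambda_i}$ is a positive multiple of $u_i+v_i$.

***Proof:*** Write $u_i=c_{\lambda'}$ and $v_i=c_{\lambda''}$, where $\lambda''=\infty$ stands for $v_i=d$. We have $d(p_i)>d(q_i)$ and

$$c_\lambda(q_i-p_i)=(\lambda_i-\lambda)\,(d(p_i)-d(q_i)).$$

The minimality of $p_i$ and $q_i$ gives $\lambda'\le\lambda_i\le\lambda''$. Equality on either side would make iteration $i$ stop. Hence the forms are independent, the scaling is possible, and $c_{\lambda_i}$ is a combination of them with positive coefficients. After scaling, the coefficients are equal because $c_{\lambda_i}(q_i-p_i)=0$. ■

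The inequality $\lambda'\le\lambda_i$ also holds in the stopping iteration, so all multipliers are nonnegative.

Adopt the scaling of Claim 1. In the coordinates $(u_i(x-p_i),\,v_i(x-q_i))$ we have

$$p_i=(0,1),\qquad q_i=(1,0),\qquad r_i=(a,b),\qquad a,b\ge0,\quad h_i:=1-a-b>0 .$$

Let $O_i$ be the triangle with corners $(0,0),(0,1),(1,0)$ in these coordinates. Put $f_i=(u_i+v_i)/h_i$. Let $g_i$ be the one of $u_i,v_i$ that belongs to $x_i'$, and put $b_i=g_i(r_i-x_i')$. Then $b_i\ge0$ and $b_i+h_i\le1$.

The form $f_i$ is minimized over $X$ at $r_i$, and $g_i$ is minimized at $x_i'$. Measured from these minima, the values of $(f_i,g_i)$ are

$$x_i:\ (1,1),\qquad x_i':\ (1,0),\qquad r_i:\ (0,b_i). \tag{1}$$

Finally let $\Delta_i=|\det(f_i,g_i)|$. A plane region of area $A$ has area $\Delta_iA$ in the coordinates $(f_i,g_i)$. Part (b) of the next claim is a version of the area estimate of [16].

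**Claim 2:** (a) Each of $f_i,g_i$ varies by at most 1 on $X_i$.

(b) If $1\le\ell\le N-i$, then $\Delta_i/\Delta_{i+\ell}\le4^{1-\ell}$.

***Proof:*** For $i=N$, part (a) follows from (1). Let $i<N$. The next pair of solutions is $\{r_i,x_i'\}$. So Claim 1 gives $b_i>0$ and

$$\{u_{i+1},v_{i+1}\}=\{f_i,\ g_i/b_i\}. \tag{2}$$

If $p_i$ is discarded, the corners of $O_{i+1}$ are $(a,b),(1,0),(a+b,0)$ in the coordinates used to define $O_i$. Hence $O_{i+1}\subseteq O_i$. The other case is symmetric.

Since $\pi(R_j)\subseteq O_j$ for every $j$, we get $\pi(X_{i+1})\subseteq O_{i+1}$. By (2), the excesses of $f_i$ and $g_i$ over their minima lie in $[0,1]$ on $X_{i+1}$. Together with (1), this proves (a).

By (2), $\Delta_{i+1}=|\det(u_{i+1},v_{i+1})|/h_{i+1}=\Delta_i/(b_ih_{i+1})$. Therefore

$$\frac{\Delta_i}{\Delta_{i+\ell}}=b_i\,h_{i+\ell}\prod_{j=i+1}^{i+\ell-1}h_jb_j\le4^{1-\ell},$$

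because $h_j+b_j\le1$ for every $j$. ■

For a convex polygon $Z$, let $H(Z,w)=\max_{\zeta\in Z}w(\zeta)$.

**Claim 3:** Let $Z=-Z$ be a convex polygon containing $\pi(x-x')$ for all $x,x'\in R_i$, and put $\Phi=\Delta_i\operatorname{area}(Z)$. Then $\Phi\ge3$. Moreover, $H(Z,w)\le\Phi/2$ for every form $w$ that varies by at most 1 on $R_i$.

***Proof:*** Work in the coordinates $(f_i,g_i)$. By (1), the triangle $R_i$ has area $1/2$. Its six side vectors span a hexagon of area 3, which lies in $Z$.

Let $\zeta\in Z$ and let $e$ be a side vector. The parallelogram with corners $\pm\zeta,\pm e$ lies in $Z$, so $|\det(\zeta,e)|\le\Phi/2$. Name the corners of the triangle so that $w(z_0)\le w(z_1)\le w(z_2)$, and write $\zeta=\alpha(z_1-z_0)+\beta(z_2-z_1)$. These two sides have determinant $\pm1$, so Cramer's rule gives $|\alpha|,|\beta|\le\Phi/2$. Hence $w(\zeta)\le(\Phi/2)\,w(z_2-z_0)\le\Phi/2$. ■

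We now read the run backwards. In the applications, $\|w\|_i$ measures the variation of $w$ over a face or subspace spanned by $X_i$, and $J$ is the set of steps at which that face or subspace grows.

**Theorem 1:** Let $\|\cdot\|_1,\dots,\|\cdot\|_N$ be seminorms on the forms. Let $J\subseteq\{1,\dots,N-1\}$, and let $M\ge1$ and $\theta_i\ge1$ $(i\in J)$ satisfy the following conditions.

- **(A)** $|w(x-x')|\le\|w\|_i$ for all $i$, all forms $w$ and all $x,x'\in R_i$.
- **(B)** $\|f_N\|_N\le M$ and $\|g_N\|_N\le M$.
- **(C)** If $i<N$ and $i\notin J$, then $\|\cdot\|_i=\|\cdot\|_{i+1}$.
- **(D)** If $i\in J$ and $w$ attains its minimum over $X$ at $z\in X_{i+1}$, then $\|w\|_i\le\theta_i\big(4\|w\|_{i+1}+w(x_i-z)\big)$.

Then

$$N+1\le4+\log M+\sum_{i\in J}(5+\log\theta_i).$$

***Proof:*** Let $\Pi_i=\{\zeta:|f_i(\zeta)|\le1,\ |g_i(\zeta)|\le1\}$. Using Minkowski sums, define $Z_N=M\Pi_N$ and, for $i<N$,

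$$Z_i=\begin{cases}Z_{i+1},& i\notin J,\\ \theta_i(4Z_{i+1}+\Pi_i),& i\in J.\end{cases}$$

We first prove by downward induction that

$$\|w\|_i\le H(Z_i,w)\quad\text{for every form } w. \tag{3}$$

The polygon $Z_i$ is symmetric, and its edge normals are among $\pm f_j,\pm g_j$ with $j\ge i$. Between two consecutive normals $H(Z_i,\cdot)$ is linear, while a seminorm is sublinear and even. So it suffices to check (3) for $w=f_j$ and $w=g_j$ with $j\ge i$.

For $i=N$ this is (B), and for $i<N$ outside $J$ it follows from (C). Let $i\in J$. Each of these forms is minimized at a point $z\in\{r_j,x_j'\}\subseteq X_{i+1}$. By Claim 2(a), $\pi(x_i-z)\in\Pi_i$. Hence (D) gives

$$\|w\|_i\le\theta_i\big(4H(Z_{i+1},w)+H(\Pi_i,w)\big)=H(Z_i,w).$$

This proves (3).

By (A) and (3), $Z_i$ contains the side vectors of $R_i$. So Claim 3 applies to $\Phi_i=\Delta_i\operatorname{area}(Z_i)$. In particular $\Phi_i\ge3$. Also $\Phi_N=4M^2$.

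Let $i\in J$. In the coordinates $(f_i,g_i)$, the set $\Pi_i$ is the square $[-1,1]^2$. Adding this square to a convex polygon increases the area by 4 plus twice the sum of the two coordinate widths. Therefore

$$\Phi_i=\theta_i^2\Big(16\frac{\Delta_i}{\Delta_{i+1}}\Phi_{i+1}+16H(Z_{i+1},f_i)+16H(Z_{i+1},g_i)+4\Big).$$

By Claim 2, $\Delta_i\le\Delta_{i+1}$, and $f_i,g_i$ vary by at most 1 on $R_{i+1}$. Claim 3 now gives

$$\Phi_i\le\theta_i^2(32\Phi_{i+1}+4)\le34\,\theta_i^2\,\Phi_{i+1}.$$

The other $N-1-|J|$ indices below $N$ form at most $|J|+1$ intervals. On such an interval $i,\dots,i+\ell-1$ the polygon does not change, so $\Phi_i\le4^{1-\ell}\Phi_{i+\ell}$ by Claim 2(b). Multiplying all these estimates gives

$$3\le\Phi_1\le4M^2\cdot4^{-(N-2-2|J|)}\prod_{i\in J}34\,\theta_i^2 .$$

The theorem follows on taking logarithms to base 4, since $34<4^3$. ■

## IV. A Linear Bound for the CSP Problem and for Polytopes of Bounded Slack Ratio

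Let $\kappa\ge1$. We say that $X$ has *slack ratio at most $\kappa$* if there are finitely many affine functions $\sigma_a$ such that

$$P=\{x:\sigma_a(x)\ge0\text{ for all }a\},\qquad \sigma_a(x)\in\{0\}\cup[1/\kappa,1]\quad(x\in X).$$

An equation is written as two inequalities, and the number of inequalities is unrestricted. The case $\kappa=1$ is that of two-level polytopes.

Let $\bar\sigma_a$ be the linear part of $\sigma_a$. For nonempty $Y\subseteq X$, let $I(Y)$ be the set of indices $a$ such that $\sigma_a$ vanishes on $Y$. Let $F(Y)$ be the face of $P$ on which all these functions vanish. Define

$$V(Y)=\{y:\bar\sigma_a(y)=0\text{ for all }a\in I(Y)\},$$

$$\|w\|_Y=\max\{w(y):y\in V(Y),\ |\bar\sigma_a(y)|\le1\text{ for all }a\}. \tag{4}$$

The maximum is finite because $P$ is bounded. At the average of the points of $Y$, exactly the inequalities in $I(Y)$ are tight. So $V(Y)$ is the direction space of $F(Y)$.

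The next claim says that the growth of this seminorm depends only on $\kappa$ and the *increase* in dimension. This is what removes the logarithmic factors.

**Claim 4:** Let $x\in X$, $Y'=Y\cup\{x\}$ and $k=\dim V(Y')-\dim V(Y)$. If $w$ attains its minimum over $X$ at $z\in Y$, then

$$\|w\|_{Y'}\le(\kappa+1)(1+k\kappa)\|w\|_Y+\kappa\,w(x-z).$$

***Proof:*** Let $y$ attain the maximum in (4) for $Y'$, and put $\xi=\kappa(x-z)-y\in V(Y')$. Then $|\bar\sigma_a(\xi)|\le\kappa+1$ for all $a$. For $a\in I(Y)\setminus I(Y')$ we have $\sigma_a(x)\ge1/\kappa$ and $\sigma_a(z)=0$, so $\bar\sigma_a(\xi)\ge0$.

Let $\bar z$ be the average of $Y$. It follows that $\bar z+\delta\xi\in F(Y')$ for small $\delta>0$. This point is a convex combination of points of $X\cap F(Y')$, and $\bar z-z\in V(Y)$. So, modulo $V(Y)$, the vector $\xi$ is a nonnegative combination of vectors $z'-z$ with $z'\in X\cap F(Y')$.

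Apply Carathéodory's theorem for cones in the $k$-dimensional space $V(Y')/V(Y)$. We obtain

$$\xi=\xi_0+\sum_{j}\alpha_j(z_j-z),\qquad \xi_0\in V(Y),\quad\alpha_j\ge0,\quad z_j\in X\setminus F(Y),$$

with at most $k$ terms in the sum.

For each $j$, some $a\in I(Y)$ has $\sigma_a(z_j)\ge1/\kappa$. For this $a$,

$$\kappa+1\ge\bar\sigma_a(\xi)=\sum_l\alpha_l\sigma_a(z_l)\ge\alpha_j/\kappa .$$

Thus $\alpha_j\le\kappa(\kappa+1)$, and so $|\bar\sigma_a(\xi_0)|\le(\kappa+1)(1+k\kappa)$ for all $a$. Since $w(z_j-z)\ge0$,

$$\kappa\,w(x-z)-w(y)=w(\xi)\ge w(\xi_0)\ge-(\kappa+1)(1+k\kappa)\|w\|_Y .\qquad■$$

**Theorem 2:** If $X$ has slack ratio at most $\kappa$, then LARAC makes at most $(5+2\log\kappa)D$ iterations, for all $c,d,T$ and all choices of minimizers.

***Proof:*** We apply Theorem 1 with $\|\cdot\|_i=\|\cdot\|_{X_i}$. Let $k_i=\dim V(X_i)-\dim V(X_{i+1})$ and $J=\{i<N:k_i>0\}$. Conditions (A) and (C) are immediate from (4).

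For (B), let $w$ be $f_N$ or $g_N$, with minimizer $z\in R_N$, and let $y$ attain $\|w\|_N$. Put $\xi=\kappa\sum_{x\in R_N}(x-z)-y$. Consider an inequality $a$ that is tight at $z$. If $a\in I(R_N)$, then $\bar\sigma_a(\xi)=0$. Otherwise $\bar\sigma_a(\xi)\ge1-\bar\sigma_a(y)\ge0$. So $\xi$ is a feasible direction at $z$, and $w(\xi)\ge0$. By (1), this gives $w(y)\le2\kappa$. Take $M=2\kappa$.

For (D), take $\theta_i=(\kappa+1)(1+k_i\kappa)/4$. Then $\theta_i\ge(\kappa+1)^2/4\ge\kappa$, so (D) follows from Claim 4.

Since $\theta_i\le\kappa^22^{k_i-1}$, we have $5+\log\theta_i\le k_i(5+2\log\kappa)$. The three points of $R_N$ are affinely independent, so $\sum k_i\le D-2$. Theorem 1 gives

$$N+1\le5+\log\kappa+(5+2\log\kappa)(D-2)\le(5+2\log\kappa)D.\qquad■$$

**Theorem 3:** On a connected directed network with nonnegative costs and delays, LARAC makes at most $5(m-n+1)$ iterations. It therefore solves the Lagrangian dual of the CSP problem with $O((m-n+2)(m+n\log n))$ arithmetic operations and comparisons.

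***Proof:*** Let $X$ be the set of all 0/1 flows of value one from $s$ to $t$, with cycles allowed. By total unimodularity, $P$ is defined by the flow conservation equations and the inequalities $0\le x_e\le1$. So $\kappa=1$ and $D\le m-n+1$.

Every member of $X$ contains an $s$-$t$ path, and LARAC uses only nonnegative link weights. Hence each shortest path that it computes is a minimizer over $X$. The run is thus a valid run on $X$, and Theorem 2 applies. Each call of Dijkstra's algorithm takes $O(m+n\log n)$ operations. ■

The bound $5D$ holds for every family of all 0/1 solutions of a totally unimodular system of equations with integer right-hand side. Examples are perfect matchings in bipartite graphs and unit-capacity flows of any prescribed value.

## V. Generalization to Matroids and to the MCRT Problem

A rank inequality of a matroid can have a large slack ratio, so Theorem 2 does not directly give a linear bound for spanning trees. Theorem 1 does. In this section $X\subseteq\{0,1\}^m$. For subspaces $V(Y)$ specified below, we use

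$$\|w\|_Y=\max\{w(y):y\in V(Y),\ |y|_\infty\le1\},\qquad\|\cdot\|_i=\|\cdot\|_{X_i},$$

and $J=\{i<N:V(X_i)\ne V(X_{i+1})\}$. In both cases $V(Y)$ contains $Y-Y$, so (A) and (C) hold.

**Theorem 4:** If $X$ is the set of bases of a matroid on $m$ elements, then LARAC makes at most $12m$ iterations.

***Proof:*** Let $E$ be the ground set and $\rho$ the rank function. We use two classical facts.

1. The polytope $P$ is defined by $x(S)\le\rho(S)$ for $S\subseteq E$ and $x(E)=\rho(E)$. The sets tight at a point of $P$ are closed under union and intersection [5].
2. For bases $z,z'$, the vector $z'-z$ is a sum of *exchanges* at $z$, that is, vectors $\mathbf 1_e-\mathbf 1_{e'}$ for which $z+\mathbf 1_e-\mathbf 1_{e'}$ is a base [3].

Call a set $Y$-*tight* if it is tight at every point of $Y$. The $Y$-*blocks* are the classes of elements that no $Y$-tight set separates. Every tight set is a union of blocks, and by fact 1 every block is the difference of two nested tight sets. Let $V(Y)$ consist of the vectors with sum zero on every $Y$-block, or equivalently on every $Y$-tight set.

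Condition (B) holds with $M=2m$. The argument is that of Theorem 2 with $\xi=m\sum_{x\in R_N}(x-z)-y$, since nonzero slacks are at least 1 and $|y(S)|\le m$.

For (D), let $i\in J$, $Y=X_{i+1}$ and $Y'=X_i$. Each $Y'$-block is a union of $Y$-blocks. In each $Y'$-block set aside one largest $Y$-block, and call the other $Y$-blocks *small*. Let $\eta\ge1$ be the total size of the small blocks. Every $y\in V(Y')$ with $|y|_\infty\le1$ satisfies

$$\sum_{Y\text{-blocks }C}|y(C)|\le2\eta,\qquad\text{and hence}\qquad|y(S)|\le\eta\ \text{ for $Y$-tight }S. \tag{5}$$

Let $w$ be minimized at $z\in Y$, let $y$ attain $\|w\|_{Y'}$, and put $\xi=\eta(x_i-z)-y$. Then $\xi(S)=0$ for $Y'$-tight sets $S$. On any other $Y$-tight set, $(x_i-z)(S)\le-1$, so $\xi(S)\le0$. Thus $\xi$ is a feasible direction at the average of $Y$. As in Claim 4, and by fact 2, $\xi$ is congruent modulo $V(Y)$ to a nonnegative combination of exchanges at $z$. The form $w$ is nonnegative on each exchange.

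Regard $\mathbf 1_e-\mathbf 1_{e'}$ as an arc from the $Y$-block of $e'$ to that of $e$. The combination is then a flow with net inflow $\xi(C)$ at each block $C$. Decompose it into cycles and simple paths from sources to sinks, and discard the cycles. By (5), applied to $y$ and to $x_i-z$, the paths have total value at most $\eta(\eta+1)$. The exchanges along a simple path sum to a vector with entries in $\{-1,0,1\}$.

Consequently $\xi=\xi_0+\xi_1$, where $\xi_0\in V(Y)$, $w(\xi_1)\ge0$ and $|\xi_1|_\infty\le\eta(\eta+1)$. It follows that $|\xi_0|_\infty\le(\eta+1)^2$, and

$$\|w\|_{Y'}\le(\eta+1)^2\|w\|_Y+\eta\,w(x_i-z).$$

So (D) holds with $\theta_i=\eta^2$.

If step $i$ has $k$ small blocks $C$, then $\eta\le2^{k-1}\prod_C|C|$. Hence $5+\log\theta_i\le\sum_C(5+2\log|C|)$. Each small block reduces the number of blocks by one, so there are at most $m-1$ small blocks over all steps.

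A small block is merged into a block at least twice as large. So the small blocks with sizes in $[2^j,2^{j+1})$ are pairwise disjoint. Summing over all steps,

$$\sum_C\log|C|\le\sum_{j\ge1}(j+1)\,m2^{-j}=3m .$$

Theorem 1 gives $N+1\le5+\log m+5(m-1)+6m\le12m$. ■

**Theorem 5:** For every $X\subseteq\{0,1\}^m$, LARAC makes at most $(5+\frac12\log m)D$ iterations.

***Proof:*** Let $V(Y)$ be the linear span of $Y-Y$. Then $|J|\le D-2$.

A vector $y\in V(R_N)$ with $|y|_\infty\le1$ is a combination of two sides of $R_N$. Cramer's rule, applied to a nonzero $2\times2$ minor, bounds the coefficients by 2 in absolute value. So (B) holds with $M=4$.

For $i\in J$ and $z\in X_{i+1}$, let $\delta_i$ be the Euclidean distance from $x_i-z$ to $V(X_{i+1})$. This does not depend on $z$. Put $\theta_i=\sqrt m/\delta_i\ge1$. Every $y\in V(X_i)$ with $|y|_\infty\le1$ equals $\alpha(x_i-z)+y_0$, where $y_0\in V(X_{i+1})$, $|\alpha|\le\theta_i$ and $|y_0|_\infty\le1+\theta_i$. This proves (D).

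Two sides of $R_N$ and one vector $x_i-z$ for each $i\in J$ are linearly independent integer vectors. Their Gram determinant is at least 1 and at most $m^2\prod\delta_i^2$. Hence $\prod\theta_i\le m^{|J|/2+1}\le m^{D/2}$. Theorem 1 gives $N+1\le6+5(D-2)+\frac D2\log m$. ■

## VI. Tightness of the Bounds

All the lower bounds come from one claim, and they hold for every choice of minimizers.

**Claim 5:** Let $z\in X$, and let $X\setminus\{z\}$ be partitioned into nonempty levels $1,\dots,K$. Suppose that $\alpha(x)=c(z)-c(x)$ and $\beta(x)=d(x)-d(z)$ are positive for $x\ne z$. Suppose also that

$$\alpha(x)>2\alpha(x')\qquad\text{and}\qquad\frac{\beta(x)}{\alpha(x)}\ge2\,\frac{\beta(x')}{\alpha(x')}$$

whenever $x$ has a higher level than $x'$. Then LARAC with $T=d(z)$ makes at least $K$ iterations.

***Proof:*** Only $z$ is feasible, so $q=z$ throughout. The first $p$ has level $K$. Suppose that $p$ has level $j\ge2$, so that $\lambda=\alpha(p)/\beta(p)$. A solution $x'$ of level $j-1$ satisfies

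$$c_\lambda(x'-z)=-\alpha(x')+\lambda\beta(x')\le-\alpha(x')/2<0 .$$

A solution $x''$ of lower level satisfies $c_\lambda(x''-z)\ge-\alpha(x'')>-\alpha(x')/2$. So the iteration does not stop, and the next $p$ has level at least $j-1$. ■

**Theorem 6:** (a) For every finite $X$, some $c,d,T$ force at least $D$ iterations.

(b) Let $G$ be an acyclic network in which every node and every link lies on an $s$-$t$ path. Then some positive integer costs and delays of $O(m\log n)$ bits, with a suitable $T$, force at least $m-n+1$ iterations.

***Proof:*** (a) We may assume $D\ge1$. Choose faces $\{z\}=F_0\subset F_1\subset\dots\subset F_D=P$ with $\dim F_j=j$. For $1\le j\le D$, choose an affine function $\sigma_j$ that is nonnegative on $P$ and vanishes there exactly on $F_{j-1}$. Scale these functions so that their nonzero values on $X$ lie in an interval $[1,U]$. With $W=8U^2$, put

$$c=-\sum_jW^j\sigma_j,\qquad d=\sum_jW^{2j}\sigma_j,$$

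dropping the constant terms. Give level $j$ to the solutions in $F_j\setminus F_{j-1}$. These satisfy $W^j\le\alpha\le2UW^j$ and $W^{2j}\le\beta\le2UW^{2j}$. So Claim 5 applies with $K=D$.

(b) Here $P$ is the set of nonnegative unit $s$-$t$ flows. It contains a strictly positive vector, so $D=m-n+1$. Every face is obtained by forbidding a set of links. We may therefore let $\sigma_j$ count the forbidden links on a path, and take $U=n$.

Number the nodes in topological order. Add $3W^{2D}(j-i)$ to both weights of each link $(i,j)$. All weights become positive, and all $s$-$t$ paths are shifted by the same constant. ■

The logarithms in Theorems 2 and 5 cannot be dropped. Part (b) below adapts the Möbius function construction of Lindström [12]. The underlying fact, that $m$ numbers can have $\Omega(m\log m)$ geometrically separated subset sums, is known and is attributed to Goldmann (see [6]).

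**Theorem 7:** (a) For every even $D\ge2$ and integer $\tau\ge1$, some instance of dimension $D$ and slack ratio at most $256^\tau$ needs at least $(\tau+1)D/2$ iterations.

(b) For $m=2^{k+1}$ with $k\ge1$, some MCRT instance on $m$ elements needs at least $km/16$ iterations.

***Proof:*** (a) Group the coordinates into pairs $(\xi_a,\eta_a)$, $1\le a\le D/2$. Let $X$ consist of $z=0$ and the points that have $(4^j,16^j)$ in one pair, for some $0\le j\le\tau$, and zeros elsewhere. Put $W=4^{\tau+1}$, $c=-\sum W^a\xi_a$ and $d=\sum W^{2a}\eta_a$. The values of $\alpha$ are distinct powers of 4, and $\beta=\alpha^2$. So Claim 5 applies with one point on each level.

For $0\le j<\tau$, let $\ell_j(\xi,\eta)=(5\cdot4^j\xi-\eta)/4^{2j+1}$. The polygon spanned by the points in one pair is given by $\xi\le\eta\le4^\tau\xi$ and $\max_j\ell_j\le1$. Hence $P$ is given by $\xi_a\le\eta_a\le4^\tau\xi_a$ and by $\sum_a\ell_{j_a}(\xi_a,\eta_a)\le1$ for all choices of the $j_a$. Since

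$$1-\ell_j(\xi,\xi^2)=(\xi-4^j)(\xi-4^{j+1})/4^{2j+1},$$

all nonzero slacks on $X$ lie in $[16^{-\tau},16^\tau]$.

(b) List the nonempty subsets of $\{1,\dots,k\}$ as $A_1,A_2,\dots$ in nondecreasing order of size. For a vector $\chi$ indexed by all subsets $B$ of $\{1,\dots,k\}$, put

$$\mu_a(\chi)=\sum_{B\subseteq A_a}(-1)^{|B|}\chi(B).$$

For $1\le r\le2^{|A_a|-1}$, fix $r$ subsets of $A_a$ of even size. Let $\chi_{a,r}(B)$ be 1 if $B\cap A_a$ is one of them, and 0 otherwise. Then $\mu_a(\chi_{a,r})=r$. For $a'>a$ we have $\mu_{a'}(\chi_{a,r})=0$, because the terms cancel in pairs along an element of $A_{a'}\setminus A_a$.

Let $X$ consist of $z=0$ and the vectors $(\chi_{a,4^j},\chi_{a,16^j})$ with $0\le j\le(|A_a|-1)/4$. There are at least $\sum_a|A_a|/4=km/16$ such vectors. Define

$$c(\chi,\chi')=-\sum_aW^a\mu_a(\chi),\qquad d(\chi,\chi')=\sum_aW^{2a}\mu_a(\chi').$$

As $W\to\infty$, the solution indexed by $(a,j)$ has $\alpha\sim4^jW^a$ and $\beta\sim16^jW^{2a}$. For large $W$, Claim 5 applies with one solution on each level, in lexicographic order.

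Each coordinate carries at most one nonzero weight. Wherever that weight is negative, negate it and complement the coordinate in every solution. This makes the weights nonnegative and shifts costs and delays only by constants. ■

## VII. Summary

We have determined the order of the worst-case number of iterations of LARAC for the CSP problem. The number is at most $5(m-n+1)$ on every connected directed network with nonnegative weights. At least $m-n+1$ iterations can be forced on every acyclic network whose nodes and links all lie on $s$-$t$ paths. In particular, the unmodified algorithm meets the time bound obtained by parametric search in [19].

The property of paths behind the linear bound is that every slack in the unit flow polytope is 0 or 1. For dimension $D$ and slack ratio $\kappa$ the bound becomes $(5+2\log\kappa)D$, and both terms are needed up to constant factors. A separate argument gives a linear bound for matroids, while the general MCRT problem has worst case $\Theta(m\log m)$. So the structure of the solutions, which plays no part in the correctness of LARAC, does affect its worst-case number of iterations.

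We have not determined the best constant for networks, which lies between 1 and 5. We also leave open whether a linear bound holds for matchings in nonbipartite graphs.
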